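# Submodular flows with bounded capacities and arbitrary costs in a subcubic number of evaluations

Claude

*Autonomous unpublished manuscript*

We consider the Edmonds–Giles problem on a digraph with $n$ vertices and $m$ arrows, with integer capacities of absolute value at most $U$ and arbitrary rational costs. Let the submodular function be integer-valued, defined on all subsets and given by an evaluation oracle. We give a randomized algorithm that finds optimal primal and dual solutions of a feasible instance with an expected number $O(n^{14/5}\log^4(nmU))$ of evaluations. The bound depends neither on the costs nor on the values of the function, and for 0–1 flows the algorithm is strongly polynomial.

For functions on crossing families, a deterministic version finds an optimal flow with $O(n\log(nmU))$ calls to a minimization subroutine.

## 0. Introduction

Frank [8] gave an algorithmic proof of the theorem of Edmonds and Giles [5]. His algorithm solves the 0–1 problem with $O(mn^2)$ minimizations of a submodular function, whatever the costs and the function values may be. The purpose of this paper is to keep this independence while asking far fewer questions about the function.

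Cunningham and Frank [3] extended the method to general capacities, and strongly polynomial algorithms followed in [10, 12]. Fleischer, Iwata and McCormick [7] need $O(n^4\min\{\log U,n^2\log n\})$ exchange capacities, each of which is a submodular minimization. Lee, Sidford and Wong [17] need only $O(n^2\log(nCU))$ evaluations, but here the costs are integers bounded by $C$. Removing $C$ by the preprocessing of [10] costs a factor of order $m^3$.

Independence of the costs can also be sought through general methods for convex problems with integral optima. These use about $n^2$ separations in polynomial time, or about $n$ separations in exponential time [14, 15]. A separation is again a submodular minimization, for which Ene and Nguyen [6] recently obtained a strongly polynomial algorithm with $O(n^2\log n)$ evaluations. Thus even a linear number of separations leads to about $n^3$ evaluations. We know of no earlier cost-independent bound below this, even for 0–1 flows.

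We obtain the exponent $14/5$. First we show that a nearly linear number of separations suffices in polynomial time. Then we replace each separation by a much cheaper test, which is reliable only for small sets. The resulting mistakes are found by occasional audits. The main observation is that a mistake forces the dual solution to cut the vertex set, or one of its current parts, into two large pieces. This can happen only a few times.

The bound has its limits. It depends on $\log U$, and for costs with fewer than about $n^{4/5}$ bits the bound of [17] is smaller. We do not try to optimize the number of arithmetic operations. Unlike Frank's method, ours is not combinatorial, and it uses the Edmonds–Giles theorem instead of proving it.

Several tools are borrowed. Fixing arrows and tight sets by an approximate dual solution goes back to [19, 12]. The inscribed ellipsoids of Section 2 come from [18], and carrying a convex body through a drop in dimension comes from [14]. Section 3 adapts the argument of [6]. Section 4 follows the scheme of Graur, Jiang and Sidford [13], with sampling as in [1, 2]. Their theorems assume that a minimizer is small. We cannot assume this, so we prove the version we need.

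## 1. Preliminaries

Let $(V,E)$ be a digraph with $n\ge2$ vertices and $m\ge1$ arrows. For $x\in\mathbb R^E$ let $\sigma_x(v)$ be the inflow minus the outflow at $v$. For $y\in\mathbb R^V$ write $y(X)=\sum_{v\in X}y(v)$. Let $b:2^V\to\mathbb Z$ be submodular, with $b(\emptyset)=b(V)=0$. A vector $y$ is a *base* if $y(V)=0$ and $y(X)\le b(X)$ for all $X$.

Let $f\le g$ be integer vectors with entries in $[-U,U]$, where $U\ge1$ is an integer, and let $c\in\mathbb Q^E$. The problem is

$$\min\{cx:\ f\le x\le g,\ \ \sigma_x(X)\le b(X)\text{ for all }X\}. \tag{1}$$

By [5] its feasible region is an integral polytope. Put $L=\log(nmU)$ and $N=100n$. We count arithmetic operations and comparisons at unit cost. All numbers that occur have length polynomial in the length of the data, including the values of $b$.

**Theorem 1.** *Suppose that (1) is feasible and $b$ is given by an evaluation oracle. There is a randomized algorithm that always returns an integral optimal solution and an optimal dual solution, the latter integral if $c$ is. The expected number of evaluations is $O(n^{14/5}L^4)$. The expected number of other operations is polynomial in $n$, $m$ and $\log U$.*

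Two sets *cross* if they meet, neither contains the other, and their union is not $V$. A family is *crossing* if it contains the union and the intersection of any two crossing members.

**Theorem 2.** *Let the set constraints in (1) be $\sigma_x(X)\le b'(X)$ for $X\in\mathscr F'$, where $\mathscr F'$ is a crossing family of nonempty proper subsets and $b'$ is integer-valued and submodular on crossing pairs. Suppose that the problem is feasible. Suppose also that a subroutine returns a minimizer and the minimum of $b'(X)-y(X)$ over $\mathscr F'$, for any rational $y$ with $y(V)=0$. Then an integral optimal solution can be found deterministically with $O(nL)$ calls and a number of other operations polynomial in $n$, $m$ and $\log U$.*

**Remark.** Scale $c$ to be integral and replace the cost $c_j$ of the $j$-th arrow by $(2U+1)^mc_j+(2U+1)^{j-1}$. Then $cw\ne0$ for every nonzero integer vector $w$ with $\|w\|_\infty\le2U$, and the sign of $cw$ is preserved whenever it was nonzero before. So (1) now has a unique optimum $x^*$, which is integral and optimal for the old costs too. We use the new costs until the dual solution is formed, and put $y^*=\sigma_{x^*}$.

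We need two facts about a submodular function $F$ on the subsets of a set $W$, with $F(\emptyset)=0$. Versions of both appear in [4, 13, 17]. The *greedy vector* $y$ of an ordering of $W$ is defined by $y(X)=F(X)$ for the initial segments $X$. It satisfies $y(X)\le F(X)$ for every $X$.

**Lemma 3.** *Let $y$ be the greedy vector of an ordering. Move a set $P$ to the front, keeping the order within $P$ and within $W-P$, and let $y'$ be the new greedy vector. Let $a$ be the restriction of $y-y'$ to $W-P$. Then $a\ge0$,*

$$a(W-P)=F(P)-y(P),\qquad a(W-S)\le F(S)-y(S)\quad\text{for }S\supseteq P.$$

*If $y$ is known on $P$, any partial sum of $a$ along the ordering can be found with $O(1)$ evaluations.*

**Proof.** Elements outside $P$ only gain predecessors, so $a\ge0$. For $S\supseteq P$ we have $a(W-S)=y'(S)-y(S)\le F(S)-y(S)$, with equality for $S=P$. For an initial segment $X$,

$$a(X-P)=F(X)-y(X\cap P)-F(X\cup P)+F(P).\qquad\square$$

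A *preorder* on $W$ is a system of sets $P(v)\ni v$ such that $u\in P(v)$ implies $P(u)\subseteq P(v)$. A set is *closed* if it contains $P(v)$ whenever it contains $v$. Let $X^\circ$ be the largest closed subset of $X$. Elements with the same $P(v)$ form a *class*. Removing the class of $v$ from $P(v)$ leaves a closed set $P^-(v)$. To *add $u$ to $P(v)$* means to replace $P(w)$ by $P(w)\cup P(u)$ whenever $v\in P(w)$.

**Lemma 4.** *Let $\lambda\ge0$ and suppose that $F(P(v))-F(P^-(v))\le\lambda$ for all $v$. Then*

$$F^\lambda(X)=F(X^\circ)+\lambda|X-X^\circ|$$

*is submodular, and $F^\lambda(X)-\lambda|X|$ is nonincreasing.*

**Proof.** A closed set can be enlarged to any closed superset one class at a time, through closed sets. By submodularity each step increases $F$ by at most $\lambda$. Hence $F_0(Y)=F(Y)-\lambda|Y|$ is nonincreasing on closed sets. Now $F^\lambda(X)-\lambda|X|=F_0(X^\circ)$. This function is submodular because $(X\cap Y)^\circ=X^\circ\cap Y^\circ$ and $(X\cup Y)^\circ\supseteq X^\circ\cup Y^\circ$. □

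## 2. Inscribed ellipsoids

Let $K$ be a convex body in an affine space of dimension at most $n$. For an ellipsoid $\mathcal E$, let $\det\mathcal E$ be the product of its semi-axes. Let $\nu(K)$ be the maximum of $\det\mathcal E$ over the full-dimensional ellipsoids in $K$; in dimension zero it is 1. A *centre* of $K$ is the centre of such an ellipsoid with $\det\mathcal E\ge0.98\,\nu(K)$.

**Lemma 5.** (a) *If an ellipsoid $\mathcal E'\subseteq K$ spans a hyperplane, and $K$ has a point at distance $d$ from this hyperplane, then $\nu(K)\ge d\det\mathcal E'/(8n)$.*

(b) *Let $y$ be a centre of $K$, let $s$ be a vector and let $a\ge0$. If $|s(z_0-y)|>1000n^2a$ for some $z_0\in K$, then $K'=\{z\in K:s(z-y)\le a\}$ satisfies $\nu(K')\le0.95\,\nu(K)$.*

**Proof.** (a) The convex hull of $\mathcal E'$ and the point contains an oblique cylinder of height $d/(2n)$, whose base is $\mathcal E'$ scaled by $1-1/(2n)$. Inscribe an ellipsoid in the cylinder and use $(1-1/(2n))^n\ge1/2$.

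(b) Let $\mathcal E$ be the ellipsoid belonging to $y$, and put $\omega=\max_{z\in\mathcal E}s(z-y)$. Applying (a) to the section of $\mathcal E$ by $s(z-y)=0$ gives

$$|s(z-y)|\le9n\omega\qquad(z\in K). \tag{2}$$

Thus $a\le\omega/(100n)$. Shrink $\mathcal E$ by the factor $1-1/(100n)$ towards its point maximizing $s$. We get $\mathcal E_1\subseteq K$ with $\det\mathcal E_1\ge0.97\,\nu(K)$, whose centre is not interior to $K'$.

Let $\mathcal E_2$ be a full-dimensional ellipsoid in $K'$. Choose affine coordinates in which $\mathcal E_1=-e+T^{-1}\mathbb B$ and $\mathcal E_2=e+T\mathbb B$, with $\mathbb B$ the unit ball and $T$ positive diagonal. Let $t$ be the least diagonal entry. Since $-e$ is not interior to $\mathcal E_2$, we have $\|e\|_2\ge t/2$.

Averaging the two ellipsoids gives $\nu(K)\ge(t+1/t)/2$. Further, the support function $H$ of $K$ satisfies

$$(H(u)+eu)(H(u)-eu)\ge\|T^{-1}u\|_2\|Tu\|_2\ge\|u\|_2^2.$$

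So $K$ contains the ellipsoid with support function $(\|u\|_2^2+(eu)^2)^{1/2}$, and $\nu(K)^2\ge1+t^2/4$. The first bound for $t\le2/3$, and the second otherwise, show that $\det\mathcal E_1\det\mathcal E_2=1\le0.9\,\nu(K)^2$. This proves (b). □

Passing from $K$ to $K'$ as in (b) will be called a *cut*.

**Lemma 6.** *Let $K_0\supseteq K_1\supseteq\cdots$ be polytopes in a ball of radius $R\ge n$. Suppose that each contains a ball of radius $1/R$ in its own affine hull, and that the dimension drops by at most one at a time. Then $O(n\log R)$ of the steps are cuts.*

**Proof.** The value of $\nu$ stays between $R^{-n}$ and $R^n$. It can increase only at the at most $n$ drops of dimension. By Lemma 5(a) it then grows by a factor of at most $8nR$. □

For such a polytope, given by inequalities, a centre can be computed with a number of operations polynomial in $n$, $\log R$ and the number of inequalities. Normalize the inequalities, round them inwards to $O(\log R)$ bits, and apply [16] to get an ellipsoid with $\det\mathcal E\ge0.99\,\nu(K)$. By (2) its semi-axes are at least $1/(9nR)$. Hence every point of the affine hull within $1/(900n^2R)$ of its centre is again a centre.

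We also use the standard guarantee of cutting plane methods [18, 20].

(CP) A concave function on a cube of dimension at most $n$, whose values differ by at most $R\ge n$, can be maximized to within $1/R$ with $O(n\log R)$ computations of a value and a supergradient. The number of other operations is polynomial in $n$ and $\log R$.

## 3. Reducing the function

The next lemma removes the dependence on the values of $b$. It will also supply the dual solution.

**Lemma 7.** *Let $F:2^V\to\mathbb Z$ be submodular, with $F(\emptyset)=F(V)=0$ and $F\ge-\Gamma$, where $\Gamma>0$ is rational. With $O(n^2\log n)$ evaluations and $n^{O(1)}$ other operations one can find a preorder such that every $X$ with $F(X)\le\Gamma$ is closed, and every closed $X$ has $F(X)\le N^9\Gamma$.*

**Proof.** Start with $P(v)=\{v\}$. The first property will be maintained throughout. Write $\|y\|=\sum|y(Z)|$, where $Z$ runs over the current classes.

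**Claim.** *Let $\bar y=\sum\beta_iy_i$ be a convex combination of at most $n+1$ known greedy vectors, and let $\gamma\ge\max(\Gamma,\|\bar y\|)$. The preorder can be enlarged so that $F\le6n^3\gamma$ on closed sets, at a cost of $O(\log n)$ evaluations for each change of a set $P(v)$.*

**Proof.** Suppose that $F(P)>5n^2\gamma$ for some $P=P(v)$. Then $\beta_i(F(P)-y_i(P))>2n\gamma$ for some $i$. Take the vector $a$ of Lemma 3 for $y_i$ and $P$. Bisect the ordering, always keeping the half where $a$ has the larger average. This finds $u\notin P$ with $\beta_ia(u)>2\gamma$. If $v\in S$ and $F(S)\le\Gamma$, then $S\supseteq P$ and

$$\beta_ia(V-S)\le\beta_i(F(S)-y_i(S))\le F(S)-\bar y(S)\le2\gamma.$$

So $u\in S$, and we may add $u$ to $P(v)$. Repeat this as long as possible. A closed set is a union of at most $n$ sets $P(v)$, and $F(X\cup P)\le F(X)+F(P)+\Gamma$. The bound follows. □

The sets $P(v)$ change at most $n^2$ times, so all uses of the Claim together cost $O(n^2\log n)$ evaluations.

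Put $\zeta=N^{-6}$ and $\xi=N^{-4}$. Keep a list of greedy vectors $y_i$, initially empty, and the polytope

$$K=\{q:\ q\text{ is constant on classes},\ \|q\|_\infty\le1,\ qy_i\le\zeta\|y_i\|\text{ for all }i\}.$$

It contains a ball of radius $\zeta$, and it shrinks when two classes merge. In each iteration take a centre $q$ of $K$, order $V$ by decreasing $q$, and append the greedy vector $y$ to the list. Summation by parts gives $qy\ge-2\Gamma$.

If some listed vector has $\|y_i\|\le\Gamma/\zeta$, apply the Claim to that vector with $\gamma=\Gamma/\zeta$, and we are done. Otherwise minimize the norm over the convex hull of the vectors $y_i/\|y_i\|$, rounded to $O(\log n)$ bits. Linear programming duality puts us in one of two cases.

*Case 1. Some $q'$, constant on classes and with $\|q'\|_\infty\le1$, satisfies $q'y_i\le-\xi\|y_i\|/2$ for all $i$.* Then $q'\in K$ and $|(q'-q)y|\ge(\xi/2-2\zeta)\|y\|>3000n^2\zeta\|y\|$. The new inequality of $K$ implies $(z-q)y\le3\zeta\|y\|$. So the new polytope is contained in a cut of the old one.

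*Case 2. A convex combination of at most $n+1$ of the vectors $y_i/\|y_i\|$ has norm at most $\xi$.* Rescale it to a convex combination $\bar y=\sum\beta_iy_i$. Then $\|\bar y\|\le\xi Y$, where $Y=\sum\beta_i\|y_i\|>\Gamma/\zeta$. Apply the Claim with $\gamma=\xi Y$. Afterwards every closed $X$ satisfies

$$\sum\beta_i|y_i(X)|\le|F(X)|+F(X)-\bar y(X)\le13n^3\gamma.$$

Each class is the difference of two nested closed sets. If no classes had merged, we would get $Y\le26n^4\xi Y<Y$. So some classes merge.

By Lemma 6 there are $O(n\log n)$ iterations, and each greedy vector costs $n$ evaluations. □

Apply Lemma 7 to $b$ with $\Gamma=2mU$. This is allowed, since (1) is feasible and $|\sigma_x(X)|\le\Gamma$ for $f\le x\le g$. Then replace $b$ by $b^\lambda$ with $\lambda=2N^9\Gamma$. The two functions agree on closed sets and both exceed $\Gamma$ elsewhere, so the feasible region is unchanged. One evaluation of $b^\lambda$ costs one of $b$. From now on we may therefore assume

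$$|b|\le M,\qquad\text{where }M=N^{10}mU.$$

Note that $\log M=O(L)$.

## 4. Small negative sets

Call $X$ *negative* if $F(X)<0$. The set returned in the next lemma need not be small.

**Lemma 8.** *Let $F$ be an integer-valued submodular function on the subsets of an $n_0$-element set, with $F(\emptyset)=0$. Let $k\ge1$ and $H\ge\max(2,n_0,k,\max|F|)$. There is a randomized procedure that returns a negative set or nothing, using $O(n_0k^4\log^3H)$ evaluations and $(n_0k\log H)^{O(1)}$ other operations. If some negative set has at most $k$ elements, it returns a negative set with probability at least $1-1/H$.*

**Proof.** The procedure stops as soon as it meets a negative value. So we may assume that all values seen so far are nonnegative. For the analysis fix a negative set $S$ with $|S|\le k$.

There is one phase for each $\lambda=2^{\lceil\log_2H\rceil},\dots,2,1$. At the start of a phase we have a set $W$ and a preorder on it with $|P(v)|\le k$ and $F(P(v))\le\lambda$. Unless one of the unlikely events below has occurred, $S$ is a closed subset of $W$. Initially $W$ is the ground set and $P(v)=\{v\}$. If $W$ becomes empty, we return nothing.

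Evaluate $F(W)$ and all $F(P^-(v))$. These values are nonnegative, so Lemma 4 applies. Put $G=F^\lambda/\lambda$; this function stays fixed during the phase. Its greedy vectors have entries at most 1. Since $G(X)\ge F(X^\circ)/\lambda$, every value of $G$ that we see is nonnegative.

*First part of the phase.* Put

$$w=|W|,\qquad\varepsilon=\frac1{100k^2},\qquad\Lambda=10\ln H,\qquad T=\lceil\Lambda/\varepsilon^2\rceil.$$

Give each element the label $\ell(v)=0$. For $t=1,\dots,wT$ do the following.

1. Order $W$ by decreasing labels. Denote the greedy vector of $G$ by $y_t$, but do not compute it.
2. Choose $v$ with probability $\pi_t(v)=(1-y_t(v))/w$, and nothing with the remaining probability.
3. If $v$ was chosen, raise its label by one and evaluate $G$ on $\{u:\ell(u)\ge\ell(v)\}$.

The sum of $\pi_t$ over an initial segment $X$ is $(|X|-G(X))/w$. Hence the total is at most 1, and the choice can be made by bisection with $O(\log H)$ evaluations. Let $\bar y$ be the average of the $y_t$.

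**Claim.** *The probability that this part is completed with $\bar y(v)<-6\varepsilon$ for some $v$ is at most $2we^{-\Lambda}$.*

**Proof.** Every upper level set of $\ell$ is an initial segment on which $G$ has been evaluated. Hence $\sum_v(1+\varepsilon)^{\ell(v)}y_t(v)\ge0$. So one step multiplies $\Phi=\sum_v(1+\varepsilon)^{\ell(v)}$ by at most $1+\varepsilon/w$ in conditional expectation.

Let $Z(v)$ be the sum of the $\pi_t(v)$ so far. Then $(1-\varepsilon)^{\ell(v)}e^{\varepsilon Z(v)}$ is a supermartingale. Freeze these processes if the procedure stops. By Markov's inequality, outside an event of probability $2we^{-\Lambda}$, the final values satisfy

$$\ell(v)\ln(1+\varepsilon)\le\varepsilon T+\Lambda,\qquad \varepsilon Z(v)\le-\ell(v)\ln(1-\varepsilon)+\Lambda$$

for all $v$. Since $-\ln(1-\varepsilon)\le(1+3\varepsilon)\ln(1+\varepsilon)$ and $\Lambda\le\varepsilon^2T$, we get $Z(v)\le(1+6\varepsilon)T$. Finally $Z(v)=T(1-\bar y(v))$. □

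*Second part of the phase.* Mark $v$ whenever $|P(v)|>k$. While some unmarked $v$ has $F(P(v))>\lambda/2$, *treat* it as follows.

Put $P=P(v)$, and let $a_t$ be the vector of Lemma 3 for $G$, $y_t$ and $P$. In one *trial*, choose $t$ and $r\in(0,k]$ uniformly at random. If $r\le a_t(W-P)$, draw the element at which the partial sums of $a_t$ first reach $r$. Computing $y_t$ on $P$ and bisecting takes $O(k+\log H)$ evaluations. (All partial sums are multiples of $1/\lambda$, so random integers suffice.) Make $\Theta(k^2\log H)$ independent trials. If nothing is drawn, mark $v$. Otherwise add a most frequently drawn element to $P(v)$.

**Claim.** *Suppose that $S$ is closed, $v\in S$, and all entries of $\bar y$ are at least $-6\varepsilon$. Then, with probability at least $1-H^{-6}$, the treatment of $v$ selects an element of $S-P$ or finds a negative set.*

**Proof.** Both $S$ and $P\subseteq S$ are closed for the preorder that defines $G$. So $G(S)<0$ and $G(P)>1/2$. Put $s_t=-y_t(S)$. These numbers are positive, and their average is at most $6\varepsilon k$. Lemma 3 gives

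$$a_t(W-S)\le s_t,\qquad a_t(W-P)=G(P)+y_t(S-P)+s_t\le k+s_t.$$

The equation also shows that the average of $a_t(W-P)$ is at least $1/2-6\varepsilon k$.

It follows that a trial draws an element outside $S$ with probability at most $6\varepsilon<1/(16k^2)$. Cutting off at $k$ loses at most $s_t$ of the total of $a_t$. So a trial draws an element of $S-P$ with probability at least $(1/2-18\varepsilon k)/k>1/(4k)$. Some single element of $S-P$ therefore has probability at least $1/(4k^2)$. By Chernoff's bound, with the stated probability it is drawn more often than all elements outside $S$ together. □

End the phase by deleting every $v$ for which $P(v)$ contains a marked element. The conditions for $\lambda/2$ now hold.

After the last phase $F(P(v))=0$ for all $v$. Evaluate the $F(P^-(v))$ and $F(W)$ once more. If the former are nonnegative, Lemma 4 with $\lambda=0$ gives $F(W)\le F(S)<0$. In either case a negative set is found.

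Each element is treated at most $k$ times over all phases. So the exceptional events of the two Claims have total probability at most $1/H$. The first parts cost $O(n_0k^4\log^3H)$ evaluations, and the second parts $O(n_0k^3(k+\log H)\log H)$. □

## 5. Potentials

A *frame* consists of an ordered partition of $V$ into *blocks* $B_1,B_2,\dots$ and a box $J$, obtained from $\{x:f\le x\le g\}$ by fixing some arrows at one of their bounds. The other arrows are *free*. Put

$$V_i=B_1\cup\dots\cup B_i,\qquad A=\{y:\ y(V_i)=b(V_i)\text{ for all }i\},$$

and let $\bar b(X)=b(V_{i-1}\cup X)-b(V_{i-1})$ for $X\subseteq B_i$. A vector $y\in A$ is a base if and only if $y(X)\le\bar b(X)$ for all subsets $X$ of blocks [11].

A *flow of the frame* is an $x\in J$ for which $\sigma_x$ is a base in $A$. The frame is *valid* if $x^*$ is one of its flows.

For a *potential* $q\in\mathbb R^V$ put $c_q(uv)=c(uv)+q(v)-q(u)$, so that $c_qx=cx+q\sigma_x$. Define

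$$\varphi(q)=\min_{x\in J}c_qx,\qquad D(q)=\varphi(q)-\max\{qy:\ y\text{ is a base in }A\}.$$

If the frame has a flow, then $\max D$ is the least cost of its flows, by linear programming duality.

A *layer* of $q$ is a nonempty proper subset of a block of the form $X=\{v\in B_i:q(v)\ge t\}$. Its *gap* is $\alpha(X)=\min_Xq-\max_{B_i-X}q$. There are fewer than $n$ layers. The greedy algorithm, applied in each block, shows that for every $y\in A$

$$\varphi(q)-qy=D(q)+\sum_{X\text{ layer}}\alpha(X)\bigl(\bar b(X)-y(X)\bigr). \tag{3}$$

Among the potentials that are constant on each block, choose $p$ to minimize

$$\theta=\max\{|c_p(e)|:\ e\text{ is free}\},$$

with $\theta=0$ if no arrow is free. Call $q$ *near* if $0\le q(v)-p(v)\le n\theta$ for all $v$. The gaps of a near potential add up to at most $n^2\theta$.

Suppose that $\theta=0$ in a valid frame, and contract the blocks. A circuit of free arrows, directions ignored, would give a nonzero $(0,\pm1)$-vector $w$ with $cw=c_pw=0$. This is excluded by the Remark in Section 1. So the free arrows form a forest, and $x^*$ is the only $x\in J$ with $\sigma_x\in A$.

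**Lemma 9.** *If the frame has a flow, any potential can be turned into a near one without decreasing $D$ and without evaluating $b$.*

**Proof.** Suppose that two consecutive values of $q-p$ differ by $\theta+\delta$, where $\delta>0$. Lower $q$ by $\delta$ on the set $Y$ of vertices above this jump.

Before and after the change, $c_q\ge0$ on the free arrows entering $Y$, and $c_q\le0$ on those leaving $Y$. Hence $\varphi$ decreases by $\delta\min_{x\in J}\sigma_x(Y)$. The order within each block is preserved. Hence the maximum in the definition of $D$ decreases by $\delta\max y(Y)$, taken over the bases in $A$. As the frame has a flow, the second amount is at least the first.

Do this at every such jump, and finally add a suitable constant to $q$. □

Let $\gamma>0$. To *refine* the frame by $(q,\gamma)$, fix each free arrow with $c_q(e)>\gamma$ at $f(e)$, and each with $c_q(e)<-\gamma$ at $g(e)$. Also split the blocks along all layers with gap greater than $\gamma$, putting the parts with higher potential first.

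**Lemma 10.** *Let the frame be valid and let $D(q)\ge cx^*-\gamma$. Then refining by $(q,\gamma)$ gives a valid frame. If $n\gamma<\theta$, an arrow is fixed or a block is split.*

**Proof.** By (3),

$$\gamma\ge cx^*-D(q)=\bigl(c_qx^*-\varphi(q)\bigr)+\sum\alpha(X)\bigl(\bar b(X)-y^*(X)\bigr).$$

The first term is the sum, over free arrows, of $|c_q(e)|$ times the distance of $x^*(e)$ from the bound indicated by the sign of $c_q(e)$. These distances and the numbers $\bar b(X)-y^*(X)$ are nonnegative integers. Those with coefficient greater than $\gamma$ must vanish, which proves validity.

If nothing changes, let $p'$ be equal on each block to the minimum of $q$ there. Then $0\le q-p'\le(n-1)\gamma$. So $|c_{p'}|\le n\gamma$ on free arrows, and $\theta\le n\gamma$. □

## 6. Inner algorithm

Put

$$\eta=M^{-8},\qquad\mu=M^{-3},\qquad\tau=M^{-1}.$$

A *state* consists of a frame, a polytope $K\subseteq A$, and a list $\mathscr L$ of inequalities $z(Z)\le b_Z$ that hold for all bases. With it we associate the linear program

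$$\min\{cx:\ x\in J,\ \sigma_x\in A,\ \sigma_x\text{ satisfies }\mathscr L\} \tag{4}$$

and the sets

$$C=\{\sigma_x:\ x\text{ is feasible for (4)},\ cx\le cx^*\},\qquad Q=\{z:\ \|z\|_\infty\le1,\ z(B_i)=0\text{ for all }i\}.$$

The state is *sound* if the frame is valid and $K\supseteq C+\eta Q$. Then $y^*\in C$, so $K$ contains a ball of radius $\eta$ in $A$. The initial state has one block, no fixed arrow, an empty list, and $K=\{z\in A:\|z\|_\infty\le2M\}$. It is sound.

Whenever the frame is refined, we intersect $K$ with the new $A$. A refinement to a valid frame preserves soundness, since $C$ and $Q$ shrink.

A *test* of a point $y\in A$ either passes $y$, or returns an inequality $z(Z)\le b_Z$ that holds for all bases and satisfies

$$y(Z)>b_Z+\eta\max_{z\in Q}z(Z). \tag{5}$$

In this section nothing is assumed about the points that pass.

**Inner algorithm (one round)**

*I1.* Compute a centre $y$ of $K$ whose entries are multiples of $\eta^2$, and test it. If an inequality is returned, append it to $\mathscr L$, impose $z(Z)\le y(Z)$ on $K$, and end the round.

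*I2.* Compute $p$ and $\theta$. If $\theta=0$, halt with the $x\in J$ for which $\sigma_x\in A$. Otherwise compute

$$h=\max\{\varphi(q)-qy:\ q\text{ is near}\}$$

and a maximizer $p+\theta s$. Record the number $h+\mu\theta$ as a *guess*.

*I3.* Find an optimum $x_0$ of (4). If $cx_0<h-\tau\theta$, impose $s(y-z)\le2\mu$ on $K$, and end the round.

*I4.* From the optimal multipliers of (4), form a potential $q$ with $D(q)\ge cx_0$. Make it near by Lemma 9, and refine by $(q,8\tau\theta)$. If a block was split, end the round. Otherwise go to I2 with the same $y$.

The potential in I4 is the combination of the incidence vectors of the sets $V_i$ and $Z$ with their multipliers. It satisfies $D(q)\ge cx_0$ because all bases in $A$ satisfy the corresponding constraints. The linear programs in I2 and I3 can be written with $(0,\pm1)$-matrices, so they are solvable in strongly polynomial time by [19]. The rounding in I1 is permitted by the remarks after Lemma 6. Apart from the test, $b$ is needed only at the sets $V_i$.

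A guess is *true* if it is at least $cx^*$.

**Lemma 11.** *If a round starts in a sound state, the state remains sound as long as the guesses are true. If they all are, the round makes at most $m+1$ guesses and ends with a cut, a split, or the output $x^*$.*

**Proof.** Suppose that the test returns an inequality. By (5), $z(Z)<y(Z)$ on the new set $C+\eta Q$. So I1 is a cut that preserves soundness.

Consider I3. Let $x$ be feasible for (4), and put $z=\sigma_x$. Since $p(y-z)=0$,

$$cx\ge\varphi(p+\theta s)-(p+\theta s)z=h+\theta\,s(y-z). \tag{6}$$

If $cx\le cx^*\le h+\mu\theta$, this gives $s(y-z)\le\mu$. On $C+\eta Q$ we therefore have $s(y-z)\le\mu+n^2\eta\le2\mu$, and soundness is preserved.

The point $z_0=\sigma_{x_0}$ lies in $C\subseteq K$. If $cx_0<h-\tau\theta$, then (6) gives $|s(y-z_0)|>\tau>2000n^2\mu$. So I3 is a cut.

In I4 we have $D(q)\ge h-\tau\theta\ge cx^*-(\mu+\tau)\theta$, and $8n\tau<1$. By Lemma 10 the new frame is valid, and an arrow is fixed or a block is split. □

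There are at most $n-1$ splits. Performing them one at a time and applying Lemma 6 with $R=1/\eta$, we obtain the following.

**Corollary 12.** *A sequence of sound states, produced from the initial state by rounds or parts of rounds with true guesses and by other valid refinements, contains $O(nL)$ complete rounds.* □

## 7. Steps of the algorithm and proof of Theorem 1

Put $k=\lceil n^{1/5}\rceil$. Call a subset $X$ of a block $B_i$ *balanced* if both $X$ and $B_i-X$ have more than $k$ elements.

**The test.** For each block consider the two submodular functions

$$\bar b(X)-y(X)+\eta|X|,\qquad \bar b(B_i-X)-y(B_i-X)+\eta|X|\qquad(X\subseteq B_i).$$

Both vanish at $\emptyset$. Multiply them by $\eta^{-2}$ and apply Lemma 8 with $H=M^{20}$. A negative set $X$ yields (5) with $b_Z=b(Z)$, where $Z=V_{i-1}\cup X$ or $Z=V_i-X$ respectively. Indeed, $z(Z)\le|X|$ on $Q$. If no negative set is found, $y$ passes.

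The test costs $O(nk^4L^3)$ evaluations. Say that it *fails* if $y$ passes although $y(X)>\bar b(X)+n\eta$ for some unbalanced subset $X$ of a block. This has probability at most $M^{-20}$. Overlooking a balanced set does not count as a failure, and it may well lead to a false guess.

**The audit.** A guess $h+\mu\theta$ is audited in the frame in which it was made. By the feasibility theorem of [9], this frame has a flow if and only if

$$\sum_i\bar b(X\cap B_i)-\min_{x\in J}\sigma_x(X)\ge0\qquad\text{for all }X\subseteq V.$$

The left side is an integer-valued submodular function bounded by $M^2$. So (CP), applied to the negative of its Lovász extension, decides the question. If there is no flow, *reject* the guess.

Otherwise apply (CP) to $s\mapsto D(p+\theta s)/\theta$ on $[0,n]^V$. A value and a supergradient cost $O(n)$ evaluations, and the entries of the supergradient are bounded by $3M$. By Lemma 9 we obtain a near potential $\hat q$ with

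$$D(\hat q)\ge\max D-\eta\theta.$$

*Accept* the guess if $D(\hat q)+\eta\theta\le h+\mu\theta$, and *reject* it otherwise. An audit costs $O(n^2L)$ evaluations.

**Lemma 13.** (a) *An accepted guess is true.*

(b) *Suppose that a guess made in a sound state is rejected. Then refining its frame by $(\hat q,\eta\theta)$ gives a valid frame. Unless the test of that round failed, some block is split along a balanced layer.*

**Proof.** (a) The frame has a flow of cost $\max D\le h+\mu\theta$, and this flow is feasible for (1).

(b) The frame is valid, so $\hat q$ was computed and $\max D=cx^*$. Lemma 10 gives the first assertion.

Let $y$ be the point that passed the test. The definition of $h$ gives $h\ge\varphi(\hat q)-\hat qy$, while rejection means $D(\hat q)>h+(\mu-\eta)\theta$. By (3), the layers of $\hat q$ satisfy

$$\sum\alpha(X)\bigl(y(X)-\bar b(X)\bigr)>(\mu-\eta)\theta.$$

If the test did not fail, the unbalanced layers contribute at most $n^3\eta\theta$. So the balanced layers contribute more than $\mu\theta/2$. There are fewer than $n$ of them, and each has $y(X)-\bar b(X)\le2nM+2M\le M^2$. One of them therefore has gap greater than $\mu\theta/(2nM^2)>\eta\theta$. □

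**Algorithm**

*Input.* A feasible instance of (1).

*Output.* Optimal primal and dual solutions.

*Step 0.* Perturb $c$ as in Section 1, reduce $b$ as in Section 3, and take the initial state.

*Step 1 (An epoch).* Run $\lceil kL\rceil$ rounds of the Inner algorithm, storing the state at each guess. Stop earlier if the Inner algorithm halts. Also stop if an instruction cannot be carried out within the bounds that hold in a sound state, or if I4 changes nothing.

*Step 2 (Audit).* Let $t_1>\dots>t_r$ be those guesses of the epoch that are smaller than all its earlier guesses. If $r=0$ or the audit accepts $t_r$, keep the current state. In this case go to Step 4 if the Inner algorithm has halted, and to Step 1 otherwise.

*Step 3 (Correction).* By bisection find $j$ such that $t_j$ is rejected and either $j=1$ or $t_{j-1}$ is accepted. Restore the state in which $t_j$ was made. Refine by $(\hat q,\eta\theta)$, where $\hat q$ comes from the audit of $t_j$. Go to Step 1.

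*Step 4 (Forming the dual solution).* Return to the original $b$ and $c$. Apply Lemma 7 to $b-y^*$ with $\Gamma=N^{-9}/2$. By a shortest path computation find $q$ with

$$\begin{aligned}x^*(e)<g(e)&\ \Rightarrow\ c_q(e)\ge0,\\ x^*(e)>f(e)&\ \Rightarrow\ c_q(e)\le0,\\ u\in P(v)&\ \Rightarrow\ q(u)\ge q(v).\end{aligned} \tag{7}$$

If $q_0<q_1<\cdots$ are the values of $q$, give the set $\{v:q(v)\ge q_i\}$ the multiplier $q_i-q_{i-1}$. Give the bounds on $x$ the positive and negative parts of $c_q$ as multipliers. Halt.

**Proof of Theorem 1.** We first show by induction that every epoch starts in a sound state. If an epoch is kept in Step 2, all its guesses are true by Lemma 13(a). By Lemma 11 it then ends in a sound state, having completed all its rounds or found $x^*$. In Step 3, every guess of the epoch made before $t_j$ is true. So the restored state is sound, and it remains so after the refinement by Lemma 13(b).

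Hence Step 4 is reached only with the correct $x^*$. As $b-y^*$ is integer-valued and nonnegative, the closed sets found there are exactly the sets with $y^*(X)=b(X)$. System (7) is solvable: take an optimal dual solution, and add up the incidence vectors of its sets with their multipliers. Conversely, the upper level sets of any solution of (7) are closed. So the multipliers of Step 4 satisfy complementary slackness and are optimal. They are integral if $c$ is.

It remains to count. Corollary 12 applies to the states that are never undone. It shows that $O(n/k)$ epochs are kept in Step 2.

Every other epoch contains a failed test or, by Lemma 13(b), ends with a split along a balanced layer. The sum $\sum_i\max(0,|B_i|/k-1)$ starts below $n/k$. It never increases under a split, and it drops by 1 under a balanced one. So there are at most $n/k$ epochs with such a split.

Whatever happened before, an epoch contains a failed test with probability at most $\lceil kL\rceil M^{-20}\le1/2$. The expected number of epochs is therefore $O(n/k)$.

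An epoch makes $O(kL)$ tests. It makes $O(mkL)$ guesses, so it needs $O(L)$ audits. Steps 0 and 4 cost $O(n^2\log n)$ evaluations. The expected total is

$$O\Bigl(\frac nk\bigl(kL\cdot nk^4L^3+L\cdot n^2L\bigr)\Bigr)=O\Bigl(n^2k^4L^4+\frac{n^3L^2}{k}\Bigr)=O(n^{14/5}L^4).$$

Each epoch takes a number of other operations polynomial in $n$, $m$ and $\log U$. □

## 8. Crossing families

With the subroutine of Theorem 2 all guesses will be true, so no audits are needed. The remaining difficulty is that the function $b$ of Section 5 is not available explicitly.

We use Fujishige's theorem on crossing families (see [11, Section 2.3], and compare [8, Section 8]). If the polyhedron

$$\{y:\ y(V)=0,\ y(X)\le b'(X)\text{ for }X\in\mathscr F'\}$$

is nonempty, it is the set of bases of a submodular function $b:2^V\to\mathbb Z\cup\{+\infty\}$. For $\emptyset\ne X\ne V$, a finite value $b(X)$ has the form $\sum b'(X_{ij})$. Here the sets $X_i$ partition $X$, and for each $i$ the complements of the $X_{ij}$ partition $V-X_i$. In particular there are at most $n^2$ terms, and $y(X)=\sum y(X_{ij})$ whenever $y(V)=0$.

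**Proof of Theorem 2.** Sections 5 and 6 do not use the bound $|b|\le M$. They apply to this $b$, with the same $M$, if we consider only potentials with finite $D(q)$.

Run the Inner algorithm until it halts, with the following test. Call the subroutine once, and return the inequality of the minimizer if it is violated by more than $n\eta$. A point $y$ that passes satisfies $y(X)\le b(X)+n^3\eta$ for all $X$. Hence $y(X)\le\bar b(X)+n^3\eta$ for all subsets of blocks.

Apply (3) to a near potential maximizing $D$. In a valid frame this gives

$$h\ge cx^*-n^5\eta\theta\ge cx^*-\mu\theta.$$

So every guess is true. By Corollary 12, $O(nL)$ calls suffice.

We must still find $\bar b(X)$ for each layer $X$ along which I4 splits a block. For the near potential $q$ of I4, (3) gives

$$\sum\alpha(X)\bigl(\bar b(X)-y(X)\bigr)\le h-D(q)\le\tau\theta.$$

The negative terms add up to at least $-\mu\theta$. So a layer with $\alpha(X)>8\tau\theta$ satisfies $-n^3\eta\le\bar b(X)-y(X)<1/4$. Thus $\bar b(X)$ is the integer nearest to $y(X)$, and no further call is needed. □

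The subroutine in [8] minimizes over the members of $\mathscr F'$ that contain one given vertex and avoid another. Every member separates a fixed vertex from some other vertex, so $2(n-1)$ such minimizations replace one of our calls. Provided that this subroutine accepts rational vectors $y$, the $O(mn^2)$ calls made in [8] to find an optimal 0–1 flow are reduced to $O(n^2\log(nm))$.
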